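# The Number of Decisions Needed for Bandit Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The GEOMETRICHEDGE.P algorithm of Bartlett et al. [6] obtains $O^*(\sqrt T)$ regret with probability $1-\delta$ against an adaptive adversary by sampling from a cover of up to $(4nT)^{n/2}$ decisions. We determine, up to absolute constants, how many *distinct* decisions a player has to use. In the worst case over compact decision sets in dimension $n\ge10$, the answer is $\Theta(n^2\ln(T/r))$ for every regret target $r$ between a constant multiple of $\sqrt{nT(n\ln(nT)+\ln(1/\delta))}$ and $T/n^5$. The lower bound holds even with full information. The matching algorithm, which is not efficient, needs only bandit feedback. For convex sets we prove a lower bound that is smaller by a factor $\ln n$. We also show that, for $T\ge n^3$ and regret at most $T^{2/3}/(20n)$, bandit feedback alone forces $\Omega(n^2)$ distinct decisions in expectation, even against an oblivious adversary.

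## 1 Introduction

Online linear optimization is a game of $T$ rounds on a decision set $D\subset\mathbb R^n$. In round $t$ a player picks $x_t\in D$ while an adversary picks a vector $L_t$, and the player pays $L_t^\dagger x_t$. With *full information* the player then sees $L_t$, and with *bandit* feedback it sees only its payment. An *oblivious* adversary fixes its vectors beforehand, whereas an *adaptive* one may react to earlier decisions. We study the trade-off between the regret and the number of distinct decisions played,
$$R=\sum_{t=1}^T L_t^\dagger x_t-\min_{x\in D}\sum_{t=1}^T L_t^\dagger x,\qquad N_T=|\{x_1,\dots,x_T\}| .$$

Dani et al. [11] gave the first bandit algorithm with expected regret $O^*(\mathrm{poly}(n)\sqrt T)$, and proved a lower bound of $\Omega(n\sqrt T)$. Here $O^*$ hides logarithms. Bartlett et al. [6] added the optimistic estimates of Auer et al. [4] and obtained $O^*(n^{3/2}\sqrt T)$ with high probability against adaptive adversaries. The rate was later reduced to $O^*(n\sqrt T)$, in expectation by Bubeck et al. [9] and with high probability by Zimmert and Lattimore [25]. Lee et al. [21] found an efficient high-probability algorithm.

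The regret bound of [6] thus has little room left for improvement. Our subject is the fine discretization of $D$ on which their algorithm runs. A cover chosen before the game cannot be small: on a ball of fixed dimension, counting spherical caps shows that regret $O^*(\sqrt T)$ needs $T^{\Omega(n)}$ points. But a player can choose its cover as the game unfolds, and $N_T$ is the size of the cover that it ends up using. In the routing application of [5, 6], $N_T$ is the number of routes that ever have to be set up.

We show that order $n^2\ln T$ decisions are necessary and sufficient for the guarantee of [6], in the worst case over $D$, when $T$ is a sufficiently large power of $n$ and $\delta\ge1/T$. Fewer decisions leave the regret almost linear in $T$. We also locate the source of the exponent 2. With full information and an oblivious adversary, $O(n\ln T)$ decisions suffice in expectation. Each of the two difficulties treated in [6], adaptivity and bandit feedback, raises the dependence on $n$ to quadratic by itself, and it stays quadratic when both are present.

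Several related resources have been studied. The lazy algorithm of Kalai and Vempala [16] switches decisions $O(\sqrt T)$ times in expectation, given full information and an oblivious adversary. Bandit players with $O^*(\sqrt T)$ regret must switch almost linearly often [3], so counting switches says little about $N_T$ in our setting. For *stochastic* losses, phased elimination uses $O^*(n)$ decisions [19]. Ito et al. [15] count calls to an offline optimization oracle. Their count is polylogarithmic in $T$ for stochastic losses and nearly linear in $T$ for adversarial ones. Aggarwal [2] proves oracle lower bounds for convex losses when the dimension is unrestricted. We know of no earlier lower bound on $N_T$ that is superlinear in $n$. Ours also bounds the number of oracle calls of any player that plays only the oracle's answers.

The main lower bound is elementary. It shrinks intervals in the manner of a resisting oracle [22], on the dyadic schedule of Bentley and Saxe [7]. The algorithm keeps the estimator of [11] and the optimism of [4, 6]. Its potential is the logarithm of the characteristic function of a cone, a classical barrier [10, 14]. Lifting to a cone, linear corrections and the use of negative regret have precedents in [1, 21, 25], and our design problem is related to the log-determinant barrier of [12, 25]. Supports are kept small by the sparsification theorems of Reis and Rothvoss [23] and of Lau, Wang and Zhou [20]. Using Talagrand's theorem [24] in place of [23] would cost a factor $\ln n$ in the upper bound.

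## 2 Preliminaries

Throughout, $D\subset[-1,1]^n$ is compact, $L_t^\dagger x\in[0,1]$ for all $x\in D$, and $0<\delta<1$. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. We write $v(x)$ for $v^\dagger x$, and $\mathbb E_t$ for expectation conditioned on $L_t$ and the earlier rounds. Put
$$H=(n+1)\ln(3nT)+\ln(2/\delta),\qquad r_0=\sqrt{(n+1)TH}.$$

The rest of this section is needed only for the upper bounds. In the coordinates of a barycentric spanner [5], decisions have entries in $[-1,1]$ and loss vectors have entries in $[0,1]$. Keeping one decision from each occupied cell of side $1/(nT)$ changes the regret by at most 1. We may therefore assume that $|D|\le(2nT)^n$. Very few of these points will be played.

Append a coordinate 1 to every decision and identify the resulting span with $\mathbb R^d$, where $d\le n+1$. Now $D$ spans $\mathbb R^d$, and there is a vector $\mathbf 1$ with $\mathbf 1(x)=1$ on $D$. Let $K$ be the convex cone generated by $D$, and define
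$$\Psi(f)=\ln\int_K e^{-f(z)}\,dz .$$
This is finite if $f>0$ on $D$. It is infinite if $f(x)\le0$ for some $x\in D$, as one sees by translating a ball in $K$ along $x$. By scaling,
$$\Psi(f)\ge\Psi(\mathbf 1)-d\ln\max_{x\in D}f(x)\tag{1}$$
for positive $f$, with equality for multiples of $\mathbf 1$.

For weights $w:D\to[0,\infty)$, let $\|v\|_w=\sum_xw(x)|v(x)|$ and $\mathbf M(w)=\sum_xw(x)xx^\dagger$. Given $f>0$ on $D$, let $Z$ have density proportional to $e^{-f}$ on $K$, and let $\mu=\mathbb EZ$. A *frame* for $f$ consists of weights $w$ and a vector $b$ such that

- **(F1)** $\sum_xw(x)x=\mu$;
- **(F2)** $\mathbb E|v(Z)|\le4\|v\|_w$ for all $v\in\mathbb R^d$;
- **(F3)** $x^\dagger\mathbf M(w)^{-1}x\le b(x)$ for all $x\in D$, and $b(\mu)=4d$.

Lemma 7 provides frames supported on $O(d)$ decisions. It also provides a distribution $\pi$ on $O(d)$ decisions with $x^\dagger\mathbf M(\pi)^{-1}x\le2d$ on $D$. We denote the mean of $\pi$ by $\bar\pi$. Finally, $\rho\in(0,1)$ is the absolute constant of Lemma 8.

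## 3 Algorithm and Main Results

Our first result limits what any player can do with few decisions. It holds for every sequence of plays, so neither randomization nor extra feedback helps.

**Theorem 1** *For every $n\ge10$ there is a compact $D\subset[0,1]^n$ with the following property. For all integers $N\ge1$ and $T\ge4N$, some deterministic adaptive adversary ensures that*
$$N_T\le N\quad\Longrightarrow\quad R\ge\frac{T}{n^4}\,2^{-5600N/n^2}.$$

The algorithm below matches this exponential decay. It maintains a *slack* $f(x)$, which is an allowance plus an optimistic estimate of the amount by which $x$ has done worse than the player. Keeping $f$ positive therefore bounds the regret. Each pass through the outer loop is an *epoch*, and uses one frame. Within an epoch the player tilts its weights toward the better decisions of the frame. If the losses move enough to make the frame obsolete, the tilting earns a profit that lowers $\Psi(f)$ by a constant. By (1), this cannot happen often.

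**Algorithm 3.1:** FRAMEHEDGE.P$(D,\gamma,\eta,\lambda)$

> $f:=(d/\eta)\mathbf 1$
> **while** rounds remain
> &emsp; Take a frame $(w,b)$ for $f$ from Lemma 7, and set $W:=\sum_xw(x)$
> &emsp; **if** $W>\eta$ **then** $v:=(\rho/W)\mathbf 1$ &emsp; (an *idle* epoch, with no rounds)
> &emsp; **else**
> &emsp;&emsp; $v:=0$, and $\theta(x):=0$ for all $x$
> &emsp;&emsp; **while** $\|v\|_w<\rho$ and rounds remain, play the next round $t$:
> &emsp;&emsp;&emsp; $w_t(x):=(1+\theta(x))w(x)$, and $W_t:=\sum_xw_t(x)$
> &emsp;&emsp;&emsp; Draw $x_t$ from $p_t:=(1-\gamma)w_t/W_t+\gamma\pi$ and observe $\ell_t:=L_t(x_t)$
> &emsp;&emsp;&emsp; $\mathbf C_t:=\mathbf M(p_t)$, and $\widehat L_t:=\ell_t\mathbf C_t^{-1}x_t$
> &emsp;&emsp;&emsp; $g_t:=(1-\gamma)\widehat L_t+(\gamma\widehat L_t(\bar\pi)-\ell_t)\mathbf 1$
> &emsp;&emsp;&emsp; $\theta(x):=$ the point of $[-\frac12,\frac12]$ nearest to $\theta(x)-(\eta/\rho)g_t(x)$
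> &emsp;&emsp;&emsp; $v:=v+g_t-6\lambda Wb$
> &emsp; $f:=f+v$

**Theorem 2** *Let $r_0\le r\le T$. For every compact $D$ there is a bandit player that always has $N_T=O(n^2\ln(eT/r))$ and that, against any adaptive adversary, has $R=O(r)$ with probability at least $1-\delta$.*

At $r=r_0$ the regret is $O^*(n\sqrt T)$, the optimal worst-case rate for unrestricted players. Together the two theorems give the exact order.

**Corollary 3** *Let $N^*$ be the least integer such that, on every compact $D\subset[-1,1]^n$, some player always has $N_T\le N^*$ and has $\mathrm{Prob}(R\le r)\ge1-\delta$ against every adaptive adversary. There is an absolute constant $C$ such that, for $n\ge10$ and $Cr_0\le r\le T/n^5$,*
$$N^*=\Theta\big(n^2\ln(T/r)\big),$$
*both with bandit feedback and with full information.*

**Proof:** For the upper bound, apply Theorem 2 with $r/C$. If $4N^*\le T$, then Theorem 1 gives $2^{5600N^*/n^2}\ge T/(rn^4)\ge(T/r)^{1/5}$. Otherwise $4N^*>T\ge(n+1)H\ge n^2\ln T$, because $r_0\le T$. ■

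The set in Theorem 1 is not convex. One might suspect that one factor of $n$ is only the cost of writing a point of the convex hull as a mixture of decisions. The next result shows that the quadratic dependence persists when such points can be played directly.

**Theorem 4** *For every $n\ge4$ there is a compact convex $D\subset[-1,1]^n$ such that, for all $1\le r\le T$, some deterministic adaptive adversary ensures that*
$$R\le r\quad\Longrightarrow\quad N_T\ge\frac{(n-3)^2}{4}\left\lfloor\frac{\ln(T/r)}{9\ln n}\right\rfloor .$$

Our last two results concern oblivious adversaries, against which the feedback model matters.

**Theorem 5** *Let $n$ be a multiple of 3, $T\ge n^3$ and $r=T^{2/3}/(20n)$. There is a shortest path problem with $n$ edges for which the following holds. Suppose that a bandit player has $\mathrm{Prob}(R>r)\le1/8$, or $\mathbb ER\le r/8$, on every fixed loss sequence. Then $\mathbb EN_T\ge n^2/36$ on some fixed loss sequence.*

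**Proposition 6** *Let $r_0\le r\le T$. For every compact $D$ there is a full-information player with $\mathbb ER=O(r)$ and $\mathbb EN_T=O(n\ln(eT/r))$ on every fixed loss sequence.*

## 4 Lower Bounds

### 4.1 Adaptive Adversaries

The adversary will make every decision already played worse than one fixed mixture of decisions. It does so with quadratic penalties, each of which uses up some precision in one coordinate. A separate penalty for every decision would exhaust the precision too soon. Instead, each penalty handles most of a whole block of decisions, and the few that escape are charged through a label.

**Proof of Theorem 1:** Let $k=\lfloor n/10\rfloor$. Padding with zero coordinates if necessary, take
$$D=\{(\mathbf e_a,s_1,s_1^2,\dots,s_k,s_k^2):a\in\{1,\dots,8k\},\ s\in[0,1]^k\}.$$
We call $a$ the *label*. Any function of the label plus a sum of quadratic polynomials in the individual $s_c$ is linear on $D$.

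*The penalties.* Let $z_1,z_2,\dots$ be the distinct decisions in order of first appearance. The adversary keeps intervals $I_1,\dots,I_k$, all initially $[0,1]$. For $i\ge1$, let $2^{l(i)}$ be the largest power of two dividing $i$, and define the block
$$B_i=\{z_j:(i-2^{l(i)})k<j\le ik\}.$$

When $z_{ik}$ appears, put $l=l(i)$ and cut a longest interval $I_c$ into $4^l$ equal pieces. Since $|B_i|=2^lk$, some piece has an interior $(\sigma-\epsilon,\sigma+\epsilon)$ that contains the coordinate $s_c$ of at most $2^{-l}k$ members of $B_i$. Call these members the *survivors* of $B_i$. Define
$$h_i=(s_c-\sigma)^2/\epsilon^2,$$
and replace $I_c$ by $[\sigma-2^{-l-2}\epsilon,\ \sigma+2^{-l-2}\epsilon]$. Then $h_i\ge1$ on all members of $B_i$ other than the survivors. Also $h_i\le4^{-l}/16$ on the box $\prod_cI_c$, now and at all later times.

*The losses.* Suppose that $j\le N$ distinct decisions have appeared before the current round, and let $i=\lfloor j/k\rfloor$. Starting from $i$, repeatedly subtract the largest power of two dividing the current number, and let $\mathcal I$ be the set of positive integers visited. The blocks $B_{i'}$ with $i'\in\mathcal I$ partition $\{z_1,\dots,z_{ik}\}$, and their values $l(i')$ are distinct.

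Let $A$ contain the labels of the survivors of these blocks and the labels of $z_{ik+1},\dots,z_j$. Then $|A|\le\sum_{l\ge0}2^{-l}k+k=3k$. The adversary plays the loss $\kappa g$, where
$$g=\mathbf I\{a\in A\}+\sum_{i'\in\mathcal I}h_{i'},\qquad\kappa=\frac{2^{-14J}}{6k^4},\qquad J=\frac N{k^2}.$$
Once more than $N$ distinct decisions have appeared, it plays zero.

We check that $\kappa g\in[0,1]$. Creating $h_i$ divides the length of one interval by $2^{3l(i)+2}$, and $\sum_{i'\le i}l(i')\le i$. Hence the interval cut at that step has length at least $2^{-5i/k}$, and
$$0\le h_i\le\epsilon^{-2}\le4\cdot16^{l(i)}\,2^{10i/k}.$$
Sum this over $\mathcal I$, and use $2^{l(i')}\le i\le kJ$ and $J\le2^J$. We get
$$0\le g\le1+5i^42^{10i/k}\le6k^42^{14J}=1/\kappa .$$

*The regret.* Every decision played before the current round has $g\ge1$, through either its label or the penalty of its block. So if $N_T\le N$, the player pays at least $\kappa(T-N)$.

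Take $s^*$ in the final box, and pair it with a uniformly random label. In every round, this decision has average $g$ at most
$$\frac38+\sum_{l\ge0}\frac{4^{-l}}{16}<\frac12 .$$
Some fixed decision therefore pays at most $\kappa T/2$, and $R\ge\kappa T/4$. The stated bound follows from $n/20\le k\le n/10$. ■

The bound also holds in expectation, up to constants. If $N_T>N$, the same comparison gives $R\ge-\kappa(N+1)/2\ge-\kappa T/4$. By Markov's inequality, $\mathbb EN_T\le N/4$ then implies $\mathbb ER\ge\kappa T/8$.

### 4.2 Convex Decision Sets

Here the adversary makes the player span a face of a cube. It then moves to a facet of that face, chosen so that at least half of the spanning decisions become useless.

**Proof of Theorem 4:** Put $k=n-3$ and
$$D=\{(1,s,u,y):s^2\le u\le s,\ y\in[-1,1]^k\}.$$
Let $m=\lceil k^2/4\rceil$, so that $m+1\le n^2/4$. Let $J=\lfloor\ln(T/r)/(9\ln n)\rfloor$, which we may assume is positive, and let $\kappa=n^{-4J}$. The losses have the form $\kappa(1+g_t)$. The adversary tracks the linear function
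$$F(x)=r/\kappa+\sum_t\big(g_t(x)-g_t(x_t)\big),$$
summed over the rounds so far. If $F$ becomes negative anywhere on $D$, the adversary plays zero from then on, and $R>r$. Until that happens it runs $J$ *sweeps*, each of which ends when $m$ new decisions have appeared. After the last sweep it also plays zero. It suffices to show that this process takes at most $T$ rounds.

*The losses.* Sweep $j$ uses an open interval $I_j=(s_0-\epsilon,s_0+\epsilon)$ that contains the coordinate $s$ of no decision from an earlier sweep. Take $I_1=(0,1)$. For $I_{j+1}$, cut $I_j$ into $m+1$ equal open pieces and take one that the $m$ new decisions avoid. The function
$$h=(u-2s_0s+s_0^2)/\epsilon^2$$
satisfies $(s-s_0)^2/\epsilon^2\le h\le\epsilon^{-2}\le4n^{4J-4}$ on $D$.

Within a sweep, the adversary keeps a set $U$ of free coordinates, initially $\{1,\dots,k\}$, and signs $\sigma_i$ for $i\notin U$. A decision is *live* if it first appeared in this sweep and has $\sigma_iy_i>0$ for all $i\notin U$. Let $F_i$ be the coefficient of $y_i$ in $F$.

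Before each round, as long as exactly $|U|$ decisions are live, the adversary removes from $U$ a coordinate $i$ with smallest $|F_i|$. It chooses $\sigma_i$ so that at most half of the live decisions stay live. The number of live decisions thus never exceeds $|U|$. Emptying $U$ would discard at least $\sum_{i=1}^ki/2>k^2/4$ decisions, so $U$ remains nonempty throughout the sweep.

After these removals fewer than $|U|$ decisions are live. Hence some vector $v$ supported on $U$, with $\|v\|_1=1$, is orthogonal to all of their $y$-parts. The adversary uses
$$g=h+\sum_{i\notin U}(1-\sigma_iy_i)+v^\dagger y$$
until the next new decision appears. We have $0\le1+g\le4n^{4J-4}+2n\le1/\kappa$, so the loss is admissible. Every decision played before has $g\ge0$: if it is live then $v^\dagger y=0$, and otherwise the first two terms sum to at least 1.

*The duration.* Let $a_j=n^{5(j-1)}r/\kappa$, and note that $a_j\ge m$. We show by induction that, at the start of sweep $j$,
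$$F\le a_j\quad\text{on}\quad D_j=\{(1,s,s^2,y)\in D:s\in I_j\}.$$
This is clear for $j=1$. Assume it for $j$.

Let $c\in D_j$ have $s=s_0$, $y_i=0$ on $U$, and $y_i=\sigma_i$ off $U$. While $F\ge0$ on $D$, varying the free coordinates of $c$ shows that
$$\sum_{i\in U}|F_i|\le F(c).\tag{2}$$
Removing a coordinate from $U$ therefore multiplies $F(c)$ by at most $1+1/|U|$. These factors have product at most $k+1$. Since $g(c)=0$, playing an old decision does not increase $F(c)$, and playing a new one increases it by at most 1. So $F(c)\le(k+1)(a_j+m)\le2(k+1)a_j$ throughout the sweep.

Using the same $g$ for $\tau$ rounds moves $(F_i)_{i\in U}$ by $\tau$ in the $\ell_1$ norm. By (2), $F$ can remain nonnegative only if $\tau\le4(k+1)a_j$. The sweep thus lasts at most $m(4k+5)a_j\le n^3a_j$ rounds. Each round raises $F$ by at most $2k+3\le2n$ on $D_j\supset D_{j+1}$. Since $a_j+2n^4a_j\le a_{j+1}$, the induction is complete. The total duration is at most $\sum_{j\le J}n^3a_j\le rn^{9J}\le T$. ■

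### 4.3 Oblivious Adversaries

An oblivious adversary cannot see which decisions the player has tried. However, a bandit player must test each of several parallel edges, and it can afford to do so only on paths that are otherwise good. We use the hidden-arm argument of [4], with noise shared by all decisions as in [13].

**Proof of Theorem 5:** Let $n=3k$. The graph is a chain consisting of $k$ parallel edges followed by $k$ pairs of parallel edges. A path is thus a pair $(a,y)\in\{1,\dots,k\}\times\{\pm1\}^k$. There are $k$ phases of $\tau=\lfloor T/k\rfloor$ rounds, and any remaining rounds have zero loss. Put
$$B=4kr=T^{2/3}/15,\qquad\epsilon=2r/\tau\le T^{-1/3}/15 .$$
Since $T\ge n^3$, we have $\tau/2>B$.

Draw $\sigma$ uniformly from $\{\pm1\}^k$. Draw independent $\xi_t$ with density $\phi^2$, where $\phi(u)=2\sin(2\pi u)$ on $[0,\frac12]$ and $\phi=0$ elsewhere. In the *base instance*, the loss in round $t$ of phase $i$ is
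$$\xi_t+\epsilon+\frac1{4k}\,|\{j\le i:y_j\ne\sigma_j\}|\in[0,1],$$
where the first edge carries $\xi_t+\epsilon$. *Instance $(i,a)$* differs only in that edge $a$ carries $\xi_t$ during phase $i$. In each instance one path is optimal in every round, so $R\ge0$. Either hypothesis therefore gives $\mathrm{Prob}(R>r)\le1/8$.

Let $\mathcal E$ be the event that edge $a$ is used more than $B$ times in phase $i$. In instance $(i,a)$, regret at most $r$ requires at least $\tau-r/\epsilon=\tau/2$ such uses. So $\mathcal E$ has probability at least $7/8$ there.

We may generate the feedback by drawing the noise for these uses from a separate i.i.d. sequence. Then $\mathcal E$ is determined by the first $\lfloor B\rfloor$ losses that edge $a$ incurs when used in phase $i$, together with independent variables whose law is the same in both instances. Now
$$\|\phi(\cdot)-\phi(\cdot-\epsilon)\|_2\le\epsilon\|\phi'\|_2=2\pi\epsilon .$$
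Squared Hellinger distance is subadditive over products, so the two probabilities of $\mathcal E$ differ by at most $2\pi\epsilon\sqrt B<1/8$.

From now on consider the base instance. Call a path *good* in phase $i$ if $y_j=\sigma_j$ for all $j\le i$. When $R\le r$, at most $B$ plays are not good. Hence, for each $(i,a)$, a good path through $a$ is played in phase $i$ with probability at least $5/8$. Let $X$ count the pairs (path, phase) in which the path is both played and good. We have shown that $\mathbb EX\ge k^2/2$.

If a path first appears in phase $i$, the signs $\sigma_{i+1},\dots,\sigma_k$ are independent of the history at that moment. The conditional expected contribution of this path to $X$ is thus at most $\sum_{j\ge0}2^{-j}=2$. It follows that $\mathbb EN_T\ge\mathbb EX/2\ge n^2/36$, and some realization of $(\sigma,\xi)$ attains this bound. ■

## 5 Sparse Frames

This section proves the two geometric facts on which the algorithm relies.

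**Lemma 7** *Every $f$ that is positive on $D$ has a frame supported on $O(d)$ decisions. There is also a distribution $\pi$ on $O(d)$ decisions with $x^\dagger\mathbf M(\pi)^{-1}x\le2d$ for all $x\in D$.*

**Proof:** We build one set of weights for (F2) and another for (F3), and then average them.

The cone $K$ is a finite union of simplicial cones generated by points of $D$. We can therefore write $Z=\sum_xa_x(Z)x$ with measurable $a_x\ge0$. The weights $u(x)=\mathbb Ea_x(Z)$ satisfy (F1), and $\mathbb E|v(Z)|\le\|v\|_u$. Theorem 12 with $\varepsilon=1/3$, followed by scaling by $3/4$, gives weights $u'$ on $O(d)$ decisions with
$$\tfrac12\|v\|_u\le\|v\|_{u'}\le\|v\|_u\qquad\text{for all }v .$$
If $v\ge0$ on $D$, the second inequality says that $v(\mu-\sum_xu'(x)x)\ge0$. By Farkas' lemma, $\mu-\sum_xu'(x)x\in K$. By Carathéodory's theorem, this vector is a nonnegative combination of at most $d$ decisions. Adding that combination to $u'$ gives weights $u_1$ that satisfy (F1) and $\mathbb E|v(Z)|\le2\|v\|_{u_1}$.

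Next let $u^*$ maximize $\ln\det\mathbf M(\cdot)$ over the compact set of weights that satisfy (F1). Since $\mu$ is interior to $K$, some feasible weights are all positive, so $\mathbf M(u^*)$ is invertible. The constraints are affine, so the Karush–Kuhn–Tucker conditions hold. They give a multiplier $b_0\in\mathbb R^d$ with
$$x^\dagger\mathbf M(u^*)^{-1}x\le b_0(x)\qquad\text{for all }x\in D,$$
and with equality on the support of $u^*$. Summing against $u^*$ gives $b_0(\mu)=d$. By Theorem 13, some weights $u_2$ on $O(d)$ decisions satisfy (F1) and $\mathbf M(u_2)\succeq\frac12\mathbf M(u^*)$. Then $w=(u_1+u_2)/2$ and $b=4b_0$ form a frame.

For $\pi$, maximize $\ln\det\mathbf M(\cdot)$ over distributions on $D$. The multiplier is now the constant $d$, which is the Kiefer–Wolfowitz theorem [17]. Apply Theorem 13 again. It preserves the mean, and hence the total mass. ■

**Lemma 8** *There is an absolute constant $\rho\in(0,1)$ such that, if $(w,b)$ is a frame for $f$ and $\|v\|_w\le2\rho$, then $f+v>0$ on $D$ and*
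$$\Psi(f+v)-\Psi(f)\le-v(\mu)+\tfrac14\|v\|_w .$$

**Proof:** The left side equals $\ln\mathbb Ee^{-v(Z)}$. Let $C_0\ge1$ be the constant of Lemma 14, and put $y=4eC_0\|v\|_w$. By that lemma, (F2) and $j!\ge(j/e)^j$,
$$\mathbb Ee^{-v(Z)}\le1-v(\mu)+\sum_{j\ge2}y^j .$$
Take $\rho=(16eC_0)^{-2}$. Then $y\le1/2$, and the sum is at most $2y^2\le\|v\|_w/4$. The inequality follows from $\ln(1+a)\le a$. In particular $\Psi(f+v)$ is finite, so $f+v>0$ on $D$. ■

## 6 Analysis

We now prove Theorem 2. If $r>\rho^2T/16$, any single decision has regret $O(r)$. Otherwise we run Algorithm 3.1 with
$$\Lambda=\ln\frac{eT}r,\qquad\eta=\frac{d\Lambda}r,\qquad\lambda=\frac r{dT},\qquad\gamma=2d\lambda .$$
From $r^2\ge dTH$ and $H\ge d\Lambda$, we obtain
$$\eta\le\lambda,\qquad H/\lambda\le r,\qquad\lambda\eta dT=d\Lambda,\qquad d\lambda\le\rho^2/16 .\tag{3}$$

Write $\|z\|_t^2=z^\dagger\mathbf C_t^{-1}z$ and $Q_t=\|x_t\|_t^2$. Let $b_t=6Wb$, where $(w,b)$ is the frame in use in round $t$. The first part of the next lemma shows that the linear function $b_t$ dominates the quadratic correction used in [6]. This is what allows the slack to remain linear.

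**Lemma 9** *In every round $t$:*

1. *$\|x\|_t^2\le\min\{b_t(x),1/\lambda\}$ for all $x\in D$.*
2. *$\mathbb E_t\widehat L_t=L_t$ and $\mathbb E_tQ_t=d$. Moreover $\mathbb E_t\widehat L_t(z)^2\le\|z\|_t^2$ for all $z$.*
3. *$\sum_xw_t(x)g_t(x)=0$.*
4. *$\sum_xw(x)g_t(x)^2\le3WQ_t$.*

**Proof:** We have $w/2\le w_t\le3w/2$ and $\gamma\le1/2$. Hence $p_t\ge w/(6W)$, and also $p_t\ge\gamma\pi$. Part 1 follows from (F3) and Lemma 7. Part 2 follows from $\mathbb E_tx_tx_t^\dagger=\mathbf C_t$ and $|\ell_t|\le1$.

The mean of $p_t$ is $\mathbf C_t\mathbf 1$, so $\sum_xp_t(x)\widehat L_t(x)=\ell_t$. Substituting the definition of $p_t$ gives part 3.

Thus $g_t$ is obtained by centering $(1-\gamma)\widehat L_t$ with respect to $w_t$. Centering does not increase the second moment, so
$$\sum_xw_t(x)g_t(x)^2\le W_t\sum_xp_t(x)\widehat L_t(x)^2=W_t\ell_t^2Q_t .$$
Part 4 follows from $w\le2w_t$ and $W_t\le3W/2$. ■

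These bounds show that the algorithm is well defined. In any round, $W\le\eta$. By Cauchy–Schwarz, Lemma 9 and (3),
$$\|g_t-\lambda b_t\|_w\le W\sqrt{3Q_t}+24\lambda Wd\le\sqrt{3\lambda}+24d\lambda^2\le\rho .$$
Every epoch therefore ends with $\|v\|_w\le2\rho$, and Lemma 8 keeps $f$ positive on $D$. An idle epoch has $v(\mu)=\|v\|_w=\rho$. It lowers $\Psi$ by at least $3\rho/4$ and raises $\max_Df$ by at most $\rho/\eta$. By (1), there cannot be infinitely many idle epochs in a row.

### 6.1 Confidence Bounds for the Slack

**Lemma 10** *With probability at least $1-\delta$, we have $\sum_{t=1}^TQ_t\le3dT$ and, for all $x\in D$ and $\tau\le T$,*
$$\sum_{t\le\tau}\big(g_t(x)-\lambda b_t(x)\big)\le\sum_{t\le\tau}\big(L_t(x)-\ell_t\big)+5r .$$

**Proof:** Fix $x$ and put $z=(1-\gamma)x+\gamma\bar\pi$, so that $g_t(x)=\widehat L_t(z)-\ell_t$. By convexity and Lemma 9,
$$\|z\|_t^2\le1/\lambda\qquad\text{and}\qquad\|z\|_t^2\le b_t(x)+\gamma/\lambda=b_t(x)+2d .$$
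In particular, $\lambda|\widehat L_t(z)|\le\lambda\|z\|_t\|x_t\|_t\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$\mathbb E_t\exp\big(\lambda\widehat L_t(z)\big)\le\exp\big(\lambda L_t(z)+\lambda^2(b_t(x)+2d)\big).$$
Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-H}$, for all $\tau\le T$,
$$\sum_{t\le\tau}\big(\widehat L_t(z)-\lambda b_t(x)\big)\le\sum_{t\le\tau}L_t(z)+2d\lambda T+H/\lambda .$$
Now use $L_t(z)\le L_t(x)+\gamma$, together with $\gamma T=2d\lambda T=2r$ and (3). This gives the displayed claim for $x$.

Similarly, $0\le\lambda Q_t\le1$ implies $\mathbb E_te^{\lambda Q_t}\le e^{2\lambda d}$. So $\sum_tQ_t\le2dT+H/\lambda\le3dT$ with probability at least $1-e^{-H}$. A union bound finishes the proof, because $(|D|+1)e^{-H}\le\delta$. ■

### 6.2 Counting the Epochs

**Lemma 11** *In every epoch, with the sum running over the rounds of that epoch,*
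$$\Psi(f+v)-\Psi(f)\le-\frac14\|v\|_w+\frac\rho8+\sum_t\Big(\frac{3\eta^2}{2\rho}Q_t+36\lambda\eta d\Big).$$

**Proof:** For an idle epoch, we saw above that the left side is at most $-3\rho/4$, which suffices. For any other epoch, let $G=\sum_tg_t$, and let $\theta_t$ be the tilt used in round $t$. Apply Lemma 15 with step $\eta/\rho$ and comparator $-\frac12\operatorname{sign}G(x)$. For each $x$ this gives
$$\sum_t\theta_t(x)g_t(x)\le-\frac12|G(x)|+\frac\rho{8\eta}+\frac\eta{2\rho}\sum_tg_t(x)^2 .$$
By (F1) and part 3 of Lemma 9, $G(\mu)=-\sum_t\sum_xw(x)\theta_t(x)g_t(x)$. Summing against $w$, and using part 4 and $W\le\eta$, we get
$$G(\mu)\ge\frac12\|G\|_w-\frac\rho8-\frac{3\eta^2}{2\rho}\sum_tQ_t .$$

The difference $G-v=\sum_t\lambda b_t$ is nonnegative on $D$. Its value at $\mu$ and its norm $\|\cdot\|_w$ are therefore equal, and by (F3) they are at most $\sum_t24\lambda\eta d$. Hence
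$$v(\mu)\ge\frac12\|v\|_w-\frac\rho8-\sum_t\Big(\frac{3\eta^2}{2\rho}Q_t+36\lambda\eta d\Big).$$
Substituting this into Lemma 8 gives the result. ■

**Proof of Theorem 2:** Assume the event of Lemma 10. Let $E$ be the number of epochs, and let $f$ be the final slack. Each idle epoch adds at most $\rho/\eta$, so for every $x\in D$,
$$0<f(x)\le\frac{d+\rho E}\eta+5r+\sum_{t=1}^T\big(L_t(x)-\ell_t\big).\tag{4}$$
In particular, $\max_Df\le(d+\rho E)/\eta+2T$. By (1), the total decrease of $\Psi$ is at most $d\ln(1+\rho E/d+2\Lambda T/r)$.

On the other hand, every epoch except possibly the last has $\|v\|_w\ge\rho$. Summing Lemma 11 over the epochs, and using (3) and $\sum_tQ_t\le3dT$, we find
$$\frac{\rho(E-2)}8\le d\ln\Big(1+\frac{\rho E}d\Big)+d\ln\Big(1+\frac{2\Lambda T}r\Big)+\frac{41d\Lambda}\rho .$$
The first logarithm is at most $2+\rho E/(16d)$, and the second is at most $2\Lambda$. Therefore $E=O(d\Lambda)$.

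Now (4) gives $R\le(d+\rho E)/\eta+5r=O(r)$. Every decision played lies in the support of $\pi$ or of one of the $E$ frames, so $N_T=O(d^2\Lambda)$. To make this bound on $N_T$ hold always, let the player repeat an old decision forever if the algorithm is about to exceed it. On the event of Lemma 10 this never happens. ■

**Proof of Proposition 6:** Run the algorithm with $\gamma=0$ and without the correction $6\lambda Wb$. Replace $\ell_t$ by $\sum_xp_t(x)L_t(x)$, and put $g_t=L_t-\ell_t\mathbf 1$. On a fixed loss sequence, the epochs and the distributions $p_t$ are now deterministic. Parts 3 and 4 of Lemma 9 hold with $Q_t=1$, so Lemma 11 holds as well, and (4) holds surely. The preceding proof gives $E=O(d\Lambda)$. It also gives $\mathbb ER=O(r)$ whenever each $x_t$ has marginal law $p_t$.

It remains to correlate the draws, which we do by shared rejection sampling as in [18]. At the start of an epoch, draw independent $y_1,y_2,\ldots$ from $w/W$ and independent uniform $U_1,U_2,\ldots$ from $[0,\frac32]$. In round $t$, play the first $y_j$ with $U_j\le1+\theta_t(y_j)$. This decision has law $p_t$. The index played never exceeds the first $j$ with $U_j\le\frac12$, which has mean 3. Hence $\mathbb EN_T\le3E$. ■

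## 7 Conclusions and Open Problems

Over long horizons, the cover used in [6] can be replaced by $O(n^2\ln T)$ decisions chosen during play, and in the worst case this order cannot be reduced.

Three questions remain. For convex sets, Theorems 2 and 4 differ by a factor $\ln n$. For bandit players facing oblivious adversaries, Theorems 2 and 5 differ by a factor $\ln T$. Finally, we give no efficient construction of frames, and we do not know whether a polynomial-time player can attain both bounds of Theorem 2.

## A Results Used in the Proofs

Theorem 12 is Theorem 1 of [23]. Lemma 14 is a standard consequence of Borell's lemma; see [8, Section 2.4]. Lemma 15 is the one-dimensional case of the bound in [26].

**Theorem 12 (Reis and Rothvoss)** *For every $\mathbf A\in\mathbb R^{m\times d}$ and $0<\varepsilon\le1$, there is a nonnegative diagonal matrix $\mathbf S$ with $O(d/\varepsilon^2)$ nonzero entries such that, for all $v\in\mathbb R^d$,*
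$$(1-\varepsilon)\|\mathbf Av\|_1\le\|\mathbf{SA}v\|_1\le(1+\varepsilon)\|\mathbf Av\|_1 .$$

**Theorem 13 (Lau, Wang and Zhou)** *Let $u$ be nonnegative weights on a finite subset of $\mathbb R^d$, with $\mathbf M(u)$ invertible. There are nonnegative weights $u'$ on $O(d)$ of the points such that $\sum_xu'(x)x=\sum_xu(x)x$ and $\mathbf M(u')\succeq\frac12\mathbf M(u)$.*

This is Theorem 1.2 of [20] with accuracy $1/2$. It is applied to the matrices $u(x)\mathbf M(u)^{-1/2}xx^\dagger\mathbf M(u)^{-1/2}$, which sum to the identity, and to the subspace $\{s:\sum_xs(x)u(x)x=0\}$, which has codimension at most $d$.

**Lemma 14 (Borell)** *There is an absolute constant $C_0\ge1$ such that, for every random vector $Z$ with a log-concave density, every vector $v$ and every integer $j\ge1$,*
$$\big(\mathbb E|v(Z)|^j\big)^{1/j}\le C_0\,j\,\mathbb E|v(Z)| .$$

**Lemma 15 (Online gradient descent)** *Let $\alpha>0$ and let $g_1,g_2,\dots$ be real numbers. Put $\theta_1=0$, and let $\theta_{t+1}$ be the point of $[-\frac12,\frac12]$ nearest to $\theta_t-\alpha g_t$. Then, for every $\tau$ and every $\theta^*\in[-\frac12,\frac12]$,*
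$$\sum_{t\le\tau}(\theta_t-\theta^*)g_t\le\frac1{8\alpha}+\frac\alpha2\sum_{t\le\tau}g_t^2 .$$
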